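# The Price of Small Experiments in Discovering Directed Mixed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many experiments are needed to recover the directed edges of a directed mixed graph (DMG) on $n$ variables when each experiment targets at most $M$ of them. The design of Xu and Zhang requires $M$ to reach a threshold that equals $n-1$ for every strongly connected graph. We determine the cost of going below this threshold. If every variable has at most $d$ parents, recovery is possible exactly when $M\ge d+1$. For fixed $d\ge3$, fixed $\delta>0$ and $d<M\le n^{1-\delta}$, the optimal number of experiments is $\Theta((n/M)^d)$ for adaptive designs and $\Theta((n/M)^{d+1})$ for non-adaptive designs. Without cycles, $O((n/M)^2)$ adaptive experiments suffice. For all $d<M<n$, the optimal number is $\binom nd/\binom Md$ up to a factor polynomial in $n$. The lower bounds hold for faithful binary models, even when the learner receives every interventional distribution exactly. The upper bounds use only marginal independence tests.

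## 1 Introduction

Causal systems often contain both feedback and unobserved common causes. A DMG represents the first by directed cycles and the second by bidirected edges. Learning such a graph generally requires interventions. Their cost depends on how many experiments are run and on how many variables each experiment controls.

Xu and Zhang (2025) analyze both quantities. Their bounded-size design recovers the directed edges provided that

$$M\ \ge\ M_0:=|\mathrm T_{l+1}|_n+\zeta^{l+1}_{\max}-1 .$$

Here the strongly connected components (SCCs) are layered by ancestry, $|\mathrm T_{l+1}|_n$ counts the vertices before the last layer, and $\zeta^{l+1}_{\max}$ is the largest SCC size in that layer. They show that $M_0$ is necessary for a graph in which one vertex has $M_0$ parents. However, $M_0=n-1$ even for a directed path or cycle. Their lower bounds on the number of experiments do not involve $M$, and they concern only conditional-independence (CI) information.

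This leaves open whether the requirement $M\ge M_0$ can be removed for sparser graphs, and at what cost. We show that it can be weakened to $M>d$, where $d$ bounds the in-degree, and that the cost is exponential in $d$. Table 1 gives the results in terms of

$$\rho_j=\binom nj\Big/\binom Mj\ \ge\ (n/M)^j,\qquad \lambda=\frac{\log n}{\log(n/M)} .$$

| Design | Parameters | Lower bound | Upper bound |
|---|---|---|---|
| Any | $M\le d\le n-2$ | Impossible | |
| Adaptive | $d<M<n$ | $\rho_d/(6n)$ | $O(d\rho_{d+1}\log n)$ |
| Non-adaptive | $d<M<n$ | $\rho_{d+1}/(3d+6)$ | $O(d\rho_{d+1}\log n)$ |
| Adaptive | Fixed $d\ge3$ | $(cn/M)^d$ | $O_d((n/M)^d\lambda^3)$ |
| Adaptive | $d=2$ | $(cn/M)^2$ | $O((n/M)^2\log^3n)$ |
| Non-adaptive | Fixed $d$ | $(n/M)^{d+1}/(3d+6)$ | $O_d((n/M)^{d+1}\lambda)$ |
| Adaptive, no cycles | Fixed $d$ | | $O_d((n/M)^2\lambda)$ |

*Table 1: Number of experiments needed to recover the directed edges. The last four rows assume $d<M\le n/2$, and $c>0$ is an absolute constant. If $M\le n^{1-\delta}$, then $\lambda\le1/\delta$.*

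We make three contributions.

- **Lower bounds for arbitrary tests.** For every directed graph we construct a faithful model whose experiments reveal only reachability (Lemma 3). Do-see tests and other comparisons of distributions therefore cannot evade our bounds.
- **A trade-off between size and number.** We construct sparse cyclic graphs that require $(cn/M)^d$ adaptive experiments (Theorem 5). On denser strongly connected graphs, lowering $M$ from $n-1$ to $n-k$ raises the number from at most $n$ to $\Omega_k(n^{k-1})$ (Corollary 7).
- **Matching designs.** We attain the exponent $d$ adaptively (Theorem 13). Without adaptivity, the optimal exponent is $d+1$ (Theorems 4 and 9).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 proves the lower bounds. Sections 5 and 6 give the non-adaptive and adaptive designs, and Section 7 lists the remaining gaps.

## 2 Related Work

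**Acyclic graphs.** Shanmugam et al. (2015) study bounded-size experiments without confounding, using separating systems. Kocaoglu et al. (2017) and Addanki et al. (2020) allow confounders but place no cap on experiment size. Random experiments that cover parent sets appear in these two works and in Acharya et al. (2018). Section 5 is a size-limited version of that idea. Mazaheri et al. (2026) identify acyclic graphs once the experiment size exceeds the largest local connectivity of a non-adjacent pair.

**Cyclic graphs.** Mokhtarian et al. (2023) treat models without confounding and require $M$ to be at least the largest SCC size minus one. Xu and Zhang (2025), the closest work to ours, extend this approach to DMGs. Neither paper gives a design below its size threshold. In linear models, single-variable experiments suffice even with cycles and confounders (Hyttinen et al., 2012). Our setting is nonparametric.

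**Boolean networks and path queries.** For deterministic Boolean networks of in-degree $d$, Akutsu et al. (2003) show that $\Omega(n^d)$ constant-size experiments are necessary and $O(n^{2d})$ suffice. Their lower bound uses a gate whose response stays hidden until all its inputs are set, and it needs no cycle. Faithfulness excludes that obstruction. In our setting the growing exponent comes from feedback (Proposition 14). Path-query models (Janardhanan and Reyzin, 2020) also reveal reachability, but they do not allow vertices to be removed.

## 3 Preliminaries and Problem Description

### 3.1 Graph Definitions

A DMG $\mathcal G=(V,D,B)$ has $n$ vertices, directed edges $D$ and bidirected edges $B$, with no self-loops. We write $Pa(v)$ for the parents of $v$ and extend this to sets by union. Every vertex is its own ancestor. For $I\subseteq V$, the graph $\mathcal G_{\bar I}$ omits all edges with an arrowhead in $I$. Vertices outside $I$ are *free*.

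**Definition (Profile and cut).** For $v\notin I$, let $A(v,I)$ be the set of $x\in I$ that have a directed path to $v$ containing no other vertex of $I$. The *profile* of $I$ is $(A(v,I))_{v\notin I}$. A set $C$ *cuts* $x$ from $v$ if $x,v\notin C$ and every directed path from $x$ to $v$ meets $C$.

**Lemma 1.** *Let $v\notin I$.*

1. *We have $Pa(v)\cap I\subseteq A(v,I)$. If $Pa(v)\subseteq I$, then $A(v,I)=Pa(v)$.*
2. *If a subset of $I$ cuts $x$ from $v$, then $x\notin A(v,I)$.*
3. *The set $A(v,I)$ cuts every $x\in I\setminus A(v,I)$ from $v$.*

*Proof.* The first two claims follow from the definition. For the third, the last vertex of $I$ on a directed path from $x$ to $v$ belongs to $A(v,I)$. ∎

### 3.2 Generative Model and Experiments

A structural causal model (SCM) expresses each $X_v$ as a function of $X_{Pa(v)}$ and independent exogenous variables. Two vertices that share an exogenous variable are joined by a bidirected edge. The SCM is *simple* if every subset of its equations is uniquely solvable given the remaining variables (Bongers et al., 2021). An *experiment* on $I$ replaces $X_I$ by independent variables of full support and returns the resulting distribution $P_{do(I)}$.

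A path between $u$ and $v$ is *d-open* given $Z$ if every collider is an ancestor of $Z\cup\{u,v\}$ and no non-collider lies in $Z$. For a *σ-open* path, a non-collider may lie in $Z$ provided that the path edges directed out of it stay in its SCC. Two vertices are *separated* if no open path joins them.

We fix either criterion. An SCM is *faithful* if, in every experiment, $X_u\perp X_v\mid X_Z$ holds exactly when $Z$ separates $u$ and $v$ in $\mathcal G_{\bar I}$. Xu and Zhang's two scenarios are used in this form.

**Proposition 2** (Xu and Zhang, 2025, Section 5.2)**.** *In a faithful simple SCM, let $x\in I$ and $v\notin I$. Then $X_x$ and $X_v$ are dependent under $P_{do(I)}$ if and only if $x\in A(v,I)$.*

Thus every experiment reveals its profile.

### 3.3 Problem Description

A learner knows $n$, $d\ge1$ and the observational distribution, and may perform experiments of size at most $M$. It must output $D$ with probability at least $2/3$ for every faithful simple SCM with $|Pa(v)|\le d$ for all $v$. The bidirected edges are unrestricted.

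Let $N(n,d,M)$ be the smallest worst-case number of experiments of such a learner. Let $N^{\mathrm{na}}(n,d,M)$ be the same quantity when all experiments are chosen before any of their outcomes is seen.

## 4 Lower Bounds on Experiment Size and Number

### 4.1 Models That Reveal Only Profiles

We first prove a converse to Proposition 2. The construction relays parities along a tree, in the spirit of the non-identifiability examples of Shpitser and Pearl (2006).

Let $\Gamma_I$ be the undirected graph that joins every two free vertices and joins each free $v$ to $A(v,I)$.

**Lemma 3.** *Let $\varepsilon=n^{-2}4^{-n}$. For every $D$ there is a simple SCM $\mathcal M_D$ with values in $\{\pm1\}$, directed edges $D$ and all bidirected edges, such that for all $I\subseteq V$ and $s\in\{\pm1\}^V$,*

$$P\big(X_{V\setminus I}=s_{V\setminus I}\mid do(X_I=s_I)\big)=2^{|I|-n}\Big(1+\varepsilon\sum_{\{u,v\}\in\Gamma_I}s_us_v\Big).\tag{1}$$

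*This SCM is faithful under both separation criteria.*

*Proof.* **Construction.** All variables share one exogenous variable. It consists of a random *mode* and independent uniform signs $t_v,r_v$ for $v\in V$. Unless the mode says otherwise, $X_v=t_v$.

Each pair $\{u,v\}$ has a *pair mode* of probability $\varepsilon$. In it, $X_u$ and $X_v$ both read the same sign, say $t_u$.

A *relay mode* is a triple $(y,F,x)$ such that $y\in F$, every vertex of $F$ has a directed path to $y$ inside $F$, and $x\in\partial F:=Pa(F)\setminus F$. It has probability $\varepsilon2^{|\partial F|}$. Fix a tree in $D$ on $F\cup\partial F$, directed toward $y$, with no edge entering $\partial F$. Each vertex $u\ne y$ of the tree sends the message

$$w_u=\begin{cases}X_ut_u,&u\in F,\\ r_u,&u\in\partial F,\ X_u=t_u,\\ 1,&u\in\partial F\setminus\{x\},\ X_u\ne t_u,\\ X_x,&u=x,\ X_x\ne t_x.\end{cases}$$

With products taken over tree edges, set

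$$X_y=\prod_{u\to y}w_u,\qquad X_v=t_v\prod_{u\to v}w_u\quad(v\in F\setminus\{y\}).$$

These modes have total probability at most $\varepsilon(n^2/2+n^24^{n-1})<1$. The remaining probability goes to a mode that changes nothing.

The equations are acyclic in each mode, so the SCM is simple. They use only edges of $D$. Each edge $(x,v)\in D$ has an effect in mode $(v,\{v\},x)$, so the graph is as claimed.

**Distribution.** We compute densities relative to the uniform law on the free variables. A pair mode has density $1+s_us_v$ if both vertices are free, and density $1$ otherwise.

In a relay mode, a free $u\in F\setminus\{y\}$ sends the product of its incoming messages, and a free $u\in\partial F$ sends $r_u$. No message therefore depends on $(t_u)_{u\notin I}$. Hence the free variables other than $X_y$ are independent uniform signs, jointly independent of $X_y$. The density is $1$ if $y\in I$ and $1+s_y\mathbb E X_y$ otherwise.

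Let $y$ be free. If $I$ meets $F$, take $u\in I\cap F$ closest to $y$ in the tree. Then $X_y$ is $t_u$ times a quantity independent of $t_u$, so $\mathbb EX_y=0$.

If $I\cap F=\varnothing$, then $X_y=\prod_{u\in\partial F}w_u$. The factors are independent. Their means are $0$ for free $u$, $1/2$ for $u\in I\setminus\{x\}$, and $s_x/2$ for $u=x\in I$.

Consequently $\mathbb EX_y=2^{-|\partial F|}s_x$ when $F\cap I=\varnothing$ and $\partial F\subseteq I$, and $\mathbb EX_y=0$ otherwise. These two conditions say exactly that $F$ is the set of ancestors of $y$ after $I$ is deleted. In that case $\partial F=A(y,I)$. Averaging over the modes gives (1).

**Faithfulness.** Fix $I$, distinct $u,v$, and $Z\subseteq V\setminus\{u,v\}$. We show that conditional dependence and the existence of an open path are both equivalent to the following condition:

$(*)$ In $\Gamma_I$, either $u$ and $v$ are adjacent, or each has a neighbor in $Z$.

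Give the free variables the uniform law and the targets their intervention laws. Relative to this product measure, $P_{do(I)}$ has density $1+\varepsilon\sum_{\{i,j\}\in\Gamma_I}s_is_j$. Integrating out the variables outside $Z\cup\{u,v\}$ and fixing $s_Z$ leaves

$$\alpha+\beta_us_u+\beta_vs_v+\gamma s_us_v .$$

Here $\alpha\ge1/2$ and $|\beta_u|,|\beta_v|\le n\varepsilon$. Also, $\gamma=\varepsilon$ if $u,v$ are adjacent in $\Gamma_I$, and $\gamma=0$ otherwise. Conditional independence holds exactly when $\alpha\gamma=\beta_u\beta_v$ for every $s_Z$. This fails for adjacent vertices, because $\varepsilon/2>n^2\varepsilon^2$.

Suppose that $u,v$ are not adjacent, so that one of them, say $u$, lies in $I$. For each endpoint $e$, the quantity $\beta_e/\varepsilon$ is the sum of $s_z$ over its neighbors in $Z$, plus a constant. The constant is zero if $e\in I$, since all neighbors of $e$ are then free.

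If $(*)$ fails, some endpoint in $I$ has no neighbor in $Z$. Indeed, when $v$ is free, every neighbor of $u$ is a neighbor of $v$. Hence $\beta_u\beta_v$ vanishes identically. If $(*)$ holds, consider $s_Z\equiv1$ and $s_Z\equiv-1$. The coefficient $\beta_u$ is nonzero at both, and $\beta_v$ takes two different values. The product is therefore nonzero at one of them.

It remains to treat paths. The neighbors of $u\in I$ in $\Gamma_I$ are its proper descendants in $\mathcal G_{\bar I}$. An open path from $u$ is directed until it reaches $v$ or its first collider. That collider is an ancestor of $Z\cup\{v\}$, because $u$ has no incoming edge. So $u$ has a neighbor in $Z\cup\{v\}$. Applying this to each endpoint in $I$ gives $(*)$.

Conversely, assume $(*)$. For a free endpoint $e$, put $e'=e$. For an endpoint $e\in I$, let $e'$ be a child in $\mathcal G_{\bar I}$ that is an ancestor of $Z\cup\{u,v\}$. Join $u'$ and $v'$ by their bidirected edge if they differ. All interior vertices of the resulting path are colliders and ancestors of $Z\cup\{u,v\}$. The path is open under both criteria. ∎

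On the models $\mathcal M_D$, the observational distribution does not depend on $D$, and an experiment depends on $D$ only through its profile. It therefore suffices to prove lower bounds for learners that observe profiles. When $D$ is random, averaging lets us assume that the learner is deterministic.

### 4.2 Lower Bounds for Size and for Non-adaptive Designs

**Theorem 4.** *Let $d\le n-2$. If $M\le d$, no learner succeeds. If $d<M<n$, then*

$$N^{\mathrm{na}}(n,d,M)\ge\frac{\rho_{d+1}}{3(d+2)}.$$

*Proof.* Choose a uniformly random set $Q$ of $d+2$ vertices and give it a cyclic order. Let $D^+$ contain all directed edges inside $Q$ except those from a vertex to its successor. Let $D^-$ be its reversal. These are distinct graphs of maximum in-degree $d$. Choose one by a fair coin.

Suppose $|I\cap Q|\le d$, and take $x\in I\cap Q$ and $v\in Q\setminus I$. There is another vertex $z\in Q\setminus I$. In either graph, if $(x,v)$ is absent, then $(x,z)$ and $(z,v)$ are present. Thus $A(v,I)=I\cap Q$ in both graphs, and their profiles agree. This proves the first claim.

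For $T$ experiments fixed in advance, let $p$ be the probability that one of them contains $d+1$ vertices of $Q$. A union bound gives $p\le T(d+2)/\rho_{d+1}$. The success probability is at most $(1+p)/2$, so $p\ge1/3$. ∎

### 4.3 Lower Bounds for Adaptive Designs

Our main construction hides many small bipartite graphs inside a feedback network that small experiments cannot disconnect.

We use bounded-degree expanders in the following form. There is an integer $\Delta\ge3$ such that, for every $m$, some graph on $m$ vertices has maximum degree at most $\Delta$ and has at least $|S|/\Delta$ edges leaving each vertex set $S$ with $|S|\le m/2$. See Hoory et al. (2006). Every order $m$ is obtained from a standard family by merging vertices in groups of bounded size.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for all $2\le d<M<n$,*

$$N(n,d,M)\ge(cn/M)^d .$$

*Proof.* Put $\kappa=\Delta^2+1$ and $c=1/(6e^2\kappa(\Delta+3))$. Let $g=\lfloor n/(d(\Delta+3))\rfloor$ and $m=gd$. At least one experiment is always needed, which settles the case $g=0$. Otherwise $m\ge n/(2\Delta+6)$. Let $\mathcal H$ be an expander on $[m]$ as above.

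**Construction.** For each $i\in[m]$, form a *cell* consisting of a directed cycle $Z_i$ of length $\Delta+1$ and two vertices $a_i,b_i$. Add one edge from $b_i$ to $Z_i$ and one from $Z_i$ to $a_i$. For each edge $ij$ of $\mathcal H$, add one edge in each direction between $Z_i$ and $Z_j$. Give the edges entering each cycle distinct heads. This fixed *core* has in-degree at most two. Vertices outside the cells have no directed edges.

A *wiring* is a set of $g$ *links* $(P,Q)$, where the first coordinates partition $[m]$ into $d$-sets and so do the second coordinates. The link $(P,Q)$ adds the edges $a_i\to b_j$ for all $i\in P$ and $j\in Q$. The wirings give

$$\frac1{g!}\left(\frac{m!}{(d!)^g}\right)^2\tag{2}$$

distinct graphs of maximum in-degree $d$. Choose one uniformly.

**What an experiment reveals.** Given $I$, delete from $\mathcal H$ the at most $M$ indices whose cells meet $I$. At most $\Delta M$ edges lead to deleted indices. By expansion, the remaining components of size at most $m/2$ have total size at most $\Delta^2M$. Let $E(I)$ consist of these components and the deleted indices.

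Then $|E(I)|\le\kappa M$, and $\mathcal H-E(I)$ is connected or empty. For any $i,j\notin E(I)$, the core therefore has a directed path from $b_i$ to $a_j$ that avoids $I$. The set $E(I)$ does not depend on the wiring.

Call a link $(P,Q)$ *exposed* if $P\subseteq E(I)$ or $Q\subseteq E(I)$. We claim that $I$ and its exposed links determine the profile.

Form $D'$ from $D$ by adding $a_i\to b_j$ whenever $i\in P$ and $j\in Q'$ for unexposed links $(P,Q)$ and $(P',Q')$. The exposed links determine $D'$. For each added edge, choose $j'\in Q\setminus E(I)$ and $i'\in P'\setminus E(I)$. Then $D$ contains the detour

$$a_i\to b_{j'}\rightsquigarrow a_{i'}\to b_j ,$$

whose interior avoids $I$. Hence $I$ has the same profile in $D$ and $D'$, which proves the claim.

**Counting.** Fix a deterministic learner that uses at most $T$ experiments and succeeds on two thirds of the wirings. Whenever a link is exposed for the first time, record a codeword consisting of:

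- the index $t$ of the experiment $I_t$;
- which side of the link lies in $E(I_t)$, choosing the first if both do;
- the positions of that side within $E(I_t)$, listed in increasing order;
- the other side of the link.

There are at most $Y=2T\binom{\kappa M}{d}\binom md$ codewords, and a run produces a set of at most $g$ of them.

This set determines the run. Indeed, the first $t-1$ profiles determine $I_t$ and $E(I_t)$, so the codewords with index $t$ can be decoded. The links exposed by $I_t$ are then the links decoded so far that have a side in $E(I_t)$. By the claim, they determine the next profile.

Correctly identified wirings therefore produce distinct sets of codewords. Since $Y\ge g$, the number of such sets is at most

$$\sum_{j\le g}\binom Yj\le\binom{Y+g}{g}\le\frac{(2Y)^g}{g!}.$$

Compare this with two thirds of (2), take $g$-th roots, and use $m!\ge(m/e)^m$. We obtain

$$\frac{4T(\kappa Mm)^d}{(d!)^2}\ \ge\ 2Y\ \ge\ \frac23\cdot\frac{(m/e)^{2d}}{(d!)^2}.$$

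Thus $T\ge\frac16\big(m/(e^2\kappa M)\big)^d\ge(cn/M)^d$, where the last step uses $3^d\ge6$. ∎

Theorem 5 says nothing when $M\ge cn$. The next bound covers that range.

**Theorem 6.** *For all $d<M<n$, we have $N(n,d,M)\ge\rho_d/(6n)$.*

*Proof.* Place the vertices in a uniformly random cyclic order, and direct an edge from each vertex to its next $d$ vertices.

Suppose $I$ contains no $d$ consecutive vertices. Then every vertex has an edge to the next free vertex, so $A(v,I)=I$ for all free $v$. A fixed experiment contains $d$ consecutive vertices with probability at most $n/\rho_d$.

Run a deterministic learner with the answers $A(v,I)=I$ throughout. This fixes at most $T$ experiments and an output $D^*$. The true run differs from this one with probability at most $Tn/\rho_d$. The random graph is neither empty nor complete, so it is uniform over at least two graphs. It equals $D^*$ with probability at most $1/2$. Hence $2/3\le1/2+Tn/\rho_d$. ∎

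**Corollary 7.** *For $2\le M<n$,*

$$N(n,M-1,M)\ge\frac{1}{6n(n-M+1)}\binom nM .$$

*This is $\Omega_k(n^{k-1})$ for $M=n-k$, and $2^n/n^{O(1)}$ for $M=\lfloor n/2\rfloor$.*

*Proof.* Substitute $\rho_{M-1}=\binom nM/(n-M+1)$ into Theorem 6. ∎

**Remark.** The graphs in Theorem 6 are strongly connected, so $M_0=n-1$. At that size, the $n$ experiments $V\setminus\{v\}$ suffice. Corollary 7 shows that no polynomial guarantee survives once $M_0-M\to\infty$ with $M\ge n/2$, although the graphs remain identifiable.

## 5 Non-adaptive Experiment Design

All our designs keep a set $W_v$ of possible parents of $v$, initially $V\setminus\{v\}$. After each experiment $I$ with $v\notin I$, they remove $I\setminus A(v,I)$ from $W_v$. By Lemma 1, a parent is never removed. A non-parent $x$ is removed by any experiment that contains $Pa(v)\cup\{x\}$ and omits $v$.

For $d<M\le n/2$, write $q=n/M$ and $k=\lfloor M/(d+1)\rfloor$.

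**Lemma 8.** *Let $d<M\le n/2$ and $1\le t\le d+1$. There is a family $\mathcal B_t$ of $O_d(q^t\lambda)$ sets, each a union of at most $t$ blocks of size at most $k$, with the following property. Whenever $|T|\le t$ and $v\notin T$, some member contains $T$ and omits $v$.*

*Proof.* Randomly partition $V$ into $\lceil n/k\rceil=O_d(q)$ blocks of fixed sizes at most $k$. The block of $v$ meets $T$ with probability at most $(d+1)(k-1)/(n-1)\le1/q$.

There are at most $n^{d+2}$ pairs $(v,T)$. Hence there exist $\lfloor(d+2)\lambda\rfloor+1$ partitions such that, for every pair, the block of $v$ avoids $T$ in one of them. Take all unions of at most $t$ blocks from the same partition. ∎

**Theorem 9.** *For all $d<M<n$,*

$$N^{\mathrm{na}}(n,d,M)\le\big\lceil e(d+2)\rho_{d+1}\ln(3n^2)\big\rceil .$$

*If $M\le n/2$, then also $N^{\mathrm{na}}(n,d,M)=O_d(q^{d+1}\lambda)$.*

*Proof.* Draw each experiment by choosing a uniform $M$-set and dropping each element independently with probability $1/(d+2)$. For distinct $x,v$, it contains $Pa(v)\cup\{x\}$ and omits $v$ with probability at least

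$$\frac1{\rho_{d+1}}\Big(1-\frac1{d+2}\Big)^{d+1}\frac1{d+2}\ \ge\ \frac1{e(d+2)\rho_{d+1}}.$$

A union bound over $(x,v)$ proves the first claim. For the second, perform the experiments $\mathcal B_{d+1}$. ∎

Since $\rho_{d+1}\le n\rho_d$, Theorems 6 and 9 determine both optimal numbers up to a factor polynomial in $n$, uniformly in $d$ and $M$.

## 6 Adaptive Experiment Design

Throughout this section, $d<M\le n/2$. About $q^d$ experiments already cover every parent set, but a small answer $A(v,I)$ need not be the parent set. The task is to find true parents among these answers without paying another factor $q$.

For $d\ge2$, the design runs in $d$ phases. It keeps sets $K_v\subseteq Pa(v)$ of known parents, initially empty. Each phase adds a parent to every incomplete $K_v$.

### 6.1 Step 0: Share Experiments Between Vertices

**Lemma 10.** *Let $1\le t\le d$, and let sets $C_v\subseteq V\setminus\{v\}$ of size at most $d+1-t$ be given. There are $O_d(q^{t+1}\lambda)$ experiments of size at most $M$ such that, whenever $|T|\le t$ and $v\notin T$, one of them contains $C_v\cup T$ and omits $v$.*

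*Proof.* Join each $v$ to the members of $C_v$. Every subgraph has average degree at most $2d$, so this graph has a proper coloring with $2d+1$ colors. Split the color classes into $O_d(q)$ groups of size at most $k$.

For each group $J$ and each $S\in\mathcal B_t$, intervene on $S\cup\bigcup_{u\in J}C_u$. This set has size at most $(d+1)k\le M$. It omits every $v\in J\setminus S$, so Lemma 8 gives the claim. ∎

We use two instances. Each serves all vertices at once, with $C_v=\varnothing$ for those not taking part.

- **Sweep**$(C_v)$ takes $t=1$ and costs $O_d(q^2\lambda)$ experiments. By Lemma 1, it removes from $W_v$ every vertex that $C_v$ cuts from $v$.
- **Search**$(x_v,h_v)$ takes $C_v=\{x_v,h_v\}$ and $t=d-1$, and costs $O_d(q^d\lambda)$ experiments. If $h_v\in Pa(v)$, one of them contains $Pa(v)\cup\{x_v\}$ and omits $v$.

### 6.2 Step 1.1: Identify Ancestors

Perform the experiments $\mathcal B_1$. Afterwards, $W_v$ contains all parents of $v$ and only ancestors of $v$. The graph with edges $\{(x,v):x\in W_v\}$ therefore has the same ancestor relation as $D$, as in Xu and Zhang's first stage. This gives the SCCs and a topological order on them. Vertices without parents are finished.

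### 6.3 Step 1.2: Identify Candidate Cuts

**Definition (Lead).** A *lead* for $v$ is a vertex $x_v\ne v$ together with a family $L_v$ of sets of size at most $d$, such that:

1. some directed path from $x_v$ to $v$ avoids $K_v$;
2. every member of $L_v$ cuts $x_v$ from $v$;
3. either $x_v\in Pa(v)$, or some member of $L_v$ is contained in $Pa(v)$.

**Lemma 11.** *Suppose that the sets $K_v$ of unfinished vertices are all empty or all nonempty. With $O_d(q^d\lambda)$ experiments, we can give each unfinished $v$ a lead or certify that $K_v=Pa(v)$.*

*Proof.* In both cases we choose $x_v$, a set $S_v$ and a batch of experiments. We then let $I$ range over the batch and put

$$L_v=\big\{A(v,I)\cap S_v:\ v\notin I,\ \ x_v\in I\setminus A(v,I),\ \ |A(v,I)\cap S_v|\le d\big\}.$$

**Case I: the sets $K_v$ are nonempty.** Run Sweep$(K_v)$. If $W_v=K_v$, then $v$ is finished. Otherwise choose $x_v\in W_v\setminus K_v$, which satisfies condition 1. Choose $h_v\in K_v$, put $S_v=V$, and use Search$(x_v,h_v)$ as the batch. Lemma 1 gives conditions 2 and 3.

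**Case II: the sets $K_v$ are empty.** Here no parent is available for Search, so different vertices must share their choices of $x_v$.

Let $S_v$ be the last SCC in the topological order that contains an ancestor of $v$ other than $v$. Every directed path from $S_v$ to $v$ stays in $S_v\cup\{v\}$. Hence $P_v=Pa(v)\cap S_v$ is nonempty and cuts every vertex of $S_v\setminus(P_v\cup\{v\})$ from $v$.

In each SCC $S$, choose roots $r_1(S)$ and $r_2(S)$, distinct if $|S|\ge2$. For each $i\in\{1,2\}$, each $U\in\mathcal B_d$ and each block $U_0$ of $U$, intervene on

$$U\cup\{r_i(S):S\cap U_0\ne\varnothing\}.$$

These are $O_d(q^d\lambda)$ experiments of size at most $(d+1)k\le M$.

If the SCC of $v$ is nontrivial, choose $i$ so that $v$ is not its $i$-th root. Otherwise take $i=1$. Put $x_v=r_i(S_v)$, which satisfies condition 1. Condition 2 follows from Lemma 1, because paths from $x_v$ to $v$ stay in $S_v\cup\{v\}$.

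Finally, take $U\supseteq P_v$ with $v\notin U$, and a block $U_0$ of $U$ that meets $P_v$. The corresponding experiment $I$ contains $P_v\cup\{x_v\}$. It omits $v$, since either $v$ is not an $i$-th root or its SCC $\{v\}$ misses $U_0$. Thus $A(v,I)\cap S_v=P_v$, which gives condition 3. ∎

### 6.4 Step 1.3: Identify Directed Edges

The next procedure turns a lead into a short list $H_v$ that contains a new parent. It orders cuts by the sets reachable before them, as in the theory of important separators (Marx, 2006). Fix an integer $b\ge1$ and put

$$\tau=\left\lceil\frac{(d+3)\log n}{\log(b+1)}\right\rceil .$$

**Algorithm 1: Finding a new parent of every vertex with a lead**

1. Set $H_v=\{x_v\}$.
2. Run $\tau$ epochs. In each epoch, do the following for all $v$ in parallel, skipping a vertex once $L_v$ is empty.
   - Repeat $b$ times: draw $C_v$ uniformly from $L_v$, run Sweep$(C_v)$, and delete from $L_v$ every set not contained in $W_v$.
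   - For the last drawn $C_v$, add $C_v\setminus K_v$ to $H_v$ and delete from $L_v$ every set that meets $C_v\setminus K_v$.
3. If some $L_v$ is nonempty, report failure.
4. Run Search at most $(d\tau+1)^2$ times, so that each $v$ uses every ordered pair from $H_v$.
5. Add $H_v\cap W_v$ to $K_v$.

**Lemma 12.** *Algorithm 1 reports failure with probability at most $n^{-2}$. Otherwise, for every $v$ with a lead, it adds only parents to $K_v$, and at least one of them is new.*

*Proof.* Fix $v$. For $C\in L_v$, let $R(C)$ be the set of vertices reachable from $x_v$ by directed paths that avoid $C$. Since $C$ cuts $x_v$ from $v$, it cuts every vertex of $R(C)$ from $v$.

After Sweep$(C)$, the set $W_v$ is therefore disjoint from $R(C)$. Every surviving $C'\in L_v$ avoids $R(C)$, and so

$$R(C)\subseteq R(C').\tag{3}$$

Suppose equality holds in (3). Take a directed path from $x_v$ to $v$ that avoids $K_v$. Its first vertex outside $R(C)$ lies in $(C\cap C')\setminus K_v$. Thus, if $C$ is the last draw of an epoch, $C'$ is deleted at the end of that epoch.

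By (3), the sets $R(C)$ of successive draws are nested. Hence every set that survives an epoch has strictly larger $|R|$ than every set drawn in it.

Let $\ell$ be the size of $L_v$ at the start of the epoch, and rank its members by $|R|$, breaking ties in a fixed way. If at least $j$ members survive, each of the $b$ draws missed the top $j$ members of the current family. Conditionally on the past, each miss has probability at most $1-j/\ell$. The expected number of survivors is thus at most

$$\sum_{j=1}^{\ell}(1-j/\ell)^b\le\frac{\ell}{b+1}.$$

Initially $|L_v|\le n^d$. After $\tau$ epochs, $L_v$ is nonempty with probability at most $n^{-3}$. A union bound over $v$ proves the first claim.

Now suppose $L_v$ has been emptied. If $x_v$ is a parent, then $H_v$ contains a parent outside $K_v$. Otherwise the initial family had a member contained in $Pa(v)$. That member always lies in $W_v$, so it was deleted because it met some $C_v\setminus K_v$. Again $H_v$ contains a parent $h\notin K_v$.

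For every non-parent $x\in H_v$, the call Search$(x,h)$ removes $x$ from $W_v$. Hence $h\in H_v\cap W_v\subseteq Pa(v)$. ∎

**Theorem 13.** *Let $d<M\le n/2$. Then*

$$N(n,d,M)=\begin{cases}O_d\big((n/M)^d\lambda^3\big),&d\ge3,\\ O\big((n/M)^2\log^3n\big),&d=2.\end{cases}$$

*Proof.* After Step 1.1, run $d$ phases, each consisting of Lemma 11 followed by Algorithm 1. The first phase uses Case II, and later phases use Case I. With probability at least $1-d/n^2\ge2/3$, no failure is reported. In that event $K_v=Pa(v)$ for all $v$ at the end.

The number of experiments is $O_d(\tau bq^2\lambda+\tau^2q^d\lambda)$. For $d\ge3$, take $b=\lceil q\rceil$, so that $\tau=O_d(\lambda)$. For $d=2$, take $b=1$, so that $\tau=O(\log n)$. ∎

The growing exponent disappears when there is no feedback.

**Proposition 14.** *If $D$ is known to be acyclic, then $O_d((n/M)^2\lambda)$ adaptive experiments suffice.*

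*Proof.* After Step 1.1, repeat the following $d$ times. Run Sweep$(K_v)$ and, if $W_v\ne K_v$, add the topologically last vertex $x$ of $W_v\setminus K_v$ to $K_v$.

Some directed path from $x$ to $v$ avoids the previous set $K_v$. Its penultimate vertex is a parent in $W_v\setminus K_v$ that comes no earlier than $x$, so it equals $x$. Each repetition thus finds a new parent until none remains. ∎

### 6.5 Step 2: Identify Bidirected Edges

Once $D$ is known, the bidirected stages of Xu and Zhang (Sections 5.4 and 5.5) need the following experiments.

- For distinct $u,v$, one that contains $Pa(\{u,v\})\setminus\{u,v\}$ and omits both $u$ and $v$.
- For each edge $(u,v)$, one that contains $Pa(\{u,v\})\setminus\{v\}$ and omits $v$.

**Proposition 15.** *If $M\ge2d$, these requirements can be met by $O_d((n/M)^2\log n)$ experiments of size at most $M$.*

*Proof.* A uniformly random subset of $V$ meets a given requirement with probability at least $2^{-2d-2}$. So some family of $O_d(\log n)$ sets $J$ meets them all. Partition $V$ into $O_d(q)$ groups of size at most $\lfloor M/(2d)\rfloor$. For every $J$ and every two groups $S,S'$, possibly equal, use $J\cap Pa(S\cup S')$. This set has size at most $M$, and it meets the same requirements as $J$ for $u\in S$ and $v\in S'$. ∎

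Under the assumptions of their CI and do-see tests, all non-adjacent and single-adjacent bidirected edges can therefore be recovered within the bound of Theorem 13 whenever $M\ge2d$.

Combining Theorems 4, 5, 9 and 13 gives the main result.

**Corollary 16.** *Fix $d\ge3$ and $\delta>0$. Uniformly for $d<M\le n^{1-\delta}$, as $n\to\infty$,*

$$N(n,d,M)=\Theta\big((n/M)^d\big),\qquad N^{\mathrm{na}}(n,d,M)=\Theta\big((n/M)^{d+1}\big).$$

## 7 Conclusion

For graphs of in-degree at most $d$, the size requirement of Xu and Zhang for directed edges can be lowered to $d+1$ and no further. Doing so costs about $(n/M)^d$ experiments, whichever tests are used, and giving up adaptivity costs one more factor $n/M$. Three questions remain.

- **Remaining factors.** For fixed $d$, logarithmic gaps remain when $d=2$ or $M=n^{1-o(1)}$. For unrestricted $d$, the adaptive bounds differ by a factor polynomial in $n$.
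- **Restricted models.** Lemma 3 uses one confounder shared by all variables, and its effects are exponentially small. For CI-based learners, our lower bounds hold for any faithful models with the same graphs. We have not determined the cost for arbitrary learners under sparse confounding or strong effects.
- **Few rounds.** Our adaptive design uses many rounds. We do not know whether a constant number of rounds attains the exponent $d$.

## References

- J. Acharya, A. Bhattacharyya, C. Daskalakis and S. Kandasamy. Learning and testing causal models with interventions. *NeurIPS*, 2018.
- R. Addanki, S. Kasiviswanathan, A. McGregor and C. Musco. Efficient intervention design for causal discovery with latents. *ICML*, 2020.
- T. Akutsu, S. Kuhara, O. Maruyama and S. Miyano. Identification of genetic networks by strategic gene disruptions and gene overexpressions under a Boolean model. *Theoretical Computer Science*, 298, 2003.
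- S. Bongers, P. Forré, J. Peters and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49, 2021.
- S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.
- A. Hyttinen, F. Eberhardt and P. O. Hoyer. Learning linear cyclic causal models with latent variables. *JMLR*, 13, 2012.
- M. V. Janardhanan and L. Reyzin. On learning a hidden directed graph with path queries. arXiv:2002.11541, 2020.
- M. Kocaoglu, K. Shanmugam and E. Bareinboim. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017.
- D. Marx. Parameterized graph separation problems. *Theoretical Computer Science*, 351, 2006.
- B. Mazaheri, J. Zhang and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.
- E. Mokhtarian, S. Salehkaleybar, A. Ghassami and N. Kiyavash. A unified experiment design approach for cyclic and acyclic causal models. *JMLR*, 24, 2023.
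- K. Shanmugam, M. Kocaoglu, A. G. Dimakis and S. Vishwanath. Learning causal graphs with small interventions. *NeurIPS*, 2015.
- I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
- H. Xu and C. Zhang. Design of experiment for discovering directed mixed graph. arXiv:2509.01887, 2025.
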